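# Unbiased Quantization in Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a graph convolutional neural network (GNN) exchanges dithered, quantized messages, every message is unbiased, but the output in general is not. We ask whether this bias can be made exactly zero, for all inputs, with a fixed number of bits and bounded variance. We answer the question for every Lipschitz activation $\sigma$. All GNNs with activation $\sigma$ can be made unbiased if and only if $\sigma$ is infinitely differentiable or the local Fourier norms of $e^{\mathrm it\sigma}$ grow more slowly than every power of $t$. One extra parity bit per link of a spanning tree then suffices for each output. In particular, ReLU and tanh networks of any depth can be made unbiased, while a two-layer ELU network on 22 nodes cannot, under any protocol. We also determine the optimal bias exponent for ELU and SELU, and show that unbiased one-way ReLU inference can require linearly many bits per link.**

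***Index Terms*—Graph neural networks; Quantization; Unbiased estimation; Communication complexity; Wiener algebra.**

## I. Introduction

A GNN built from graph filters can be run by the nodes of the graph, provided that they quantize what they transmit. Ben Saad and Beferull-Lozano [1] analyzed this architecture under subtractive dithering and bounded the norm of the expected output error linearly in the stepsizes. This part of the error survives averaging over time or over samples. It vanishes for a single graph filter, so it is created by the activation. It is then natural to ask whether a better use of the bits could remove it altogether.

Bit allocation [2] and error feedback [3] reduce the quantization noise of linear graph filters. Unbiased transmission of one real number is studied in [4, 5], and [6] gives protocols that estimate two-party expectations to a prescribed positive accuracy. Randomized multilevel estimators [7] remove bias by occasionally using arbitrarily high precision, which a fixed packet size forbids. The closest result is due to Beuzeville, Latz and Higham [8]. They prove that a stochastically rounded ReLU network is exact in expectation at inputs where rounding cannot change the sign of any preactivation. We know of no earlier result that covers all inputs, or that decides which activations allow exactness.

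In this paper, we classify these activations completely. The answer is not monotone in smoothness: ELU is smoother than ReLU and less smooth than tanh, and it is the only one of the three that fails. We also bound the unavoidable bias in the negative case and the cost of exactness in the positive case.

Several of our tools are borrowed. Sampling a Fourier representation goes back to [9, 10], and the dithered square-wave identity of Section III appears in [11]. Lemma 1 is a Fourier form of the factorization-norm method [12]. The growth of the Fourier norms of $e^{\mathrm it\sigma}$ is a classical subject [13, 14]. Averaging over translations comes from the theory of functions operating on Fourier transforms [15], and Appendix IV uses the standard hard distribution for one-way comparison [16].

Section II fixes the model, and Section III constructs the parity correction. Section IV states the classification and the lower bounds, which Section V applies to common activations. Section VI concludes, and the appendices contain the proofs.

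Notation: Bold letters denote vectors and matrices, and $\mathrm i=\sqrt{-1}$. *Smooth* means $C^\infty$, and a *cutoff* is a real smooth function of compact support. Piecewise linear and piecewise smooth functions are continuous and have finitely many pieces, each smooth up to its endpoints. The Fourier transform is normalized by $f(\mathbf z)=\int\widehat f(\boldsymbol\lambda)e^{\mathrm i\boldsymbol\lambda\cdot\mathbf z}d\boldsymbol\lambda$. Positive constants $c,C$ may change from line to line.

## II. Background

**Graph convolutional neural networks.** Node $j$ of an undirected graph with shift operator $\mathbf S$ holds $x_j\in[-1,1]$. As in [1], the GNN computes

$$\mathbf x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}\mathbf H_\ell^{fg}(\mathbf S)\,\mathbf x_{\ell-1}^g\Big),\qquad \ell=1,\dots,L,\tag{1}$$

with $\mathbf x_0^1=\mathbf x$ and $F_0=F_L=1$. The filters have order $K$ and may be node-invariant, node-variant or edge-variant. The activation is Lipschitz with constant $C_\sigma\ge1$.

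We fix an output node $o$ and write $\phi(\mathbf x)=[\mathbf x_L^1]_o$. Only nodes within $LK$ hops of $o$ affect $\phi$, so we discard the others. Let $N$ be the number of remaining nodes and $n=N\sum_{\ell=1}^LF_\ell$ the number of neurons.

**Quantization.** Every transmitted scalar is quantized with its own independent subtractive dither and a stepsize at most $\Delta\le1$. The errors form a vector $\boldsymbol\epsilon$ of independent, centered, uniform variables whose law does not depend on $\mathbf x$. Number the neurons layer by layer, with the output neuron last. The quantized output is

$$\psi(\mathbf x,\boldsymbol\epsilon)=\sigma(z_n),\qquad \mathbf z=\mathbf W\sigma(\mathbf z)+\mathbf P\mathbf x+\mathbf Q\boldsymbol\epsilon,\tag{2}$$

where $\mathbf W$ is strictly lower triangular and $\psi(\mathbf x,\mathbf 0)=\phi(\mathbf x)$.

Let $G\ge1$ bound the absolute row sums of $[\mathbf W\ \mathbf P\ \mathbf Q]$. Induction over the layers gives $R=(CG)^L\ge1$, with $C$ depending only on $\sigma$, such that

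$$\|\mathbf z\|_\infty\le R,\qquad|\psi(\mathbf x,\boldsymbol\epsilon)-\phi(\mathbf x)|\le R\|\boldsymbol\epsilon\|_\infty\tag{3}$$

whenever $\|\mathbf x\|_\infty,\|\boldsymbol\epsilon\|_\infty\le1$. The messages are bounded too, so a message of stepsize $\Delta$ takes $\log_2(1/\Delta)+O(1)$ bits.

**Protocols.** Our lower bounds allow much more than dithering. In a *protocol*, the nodes know the network and share an unlimited random seed, independent of $\mathbf x$. They follow a fixed finite schedule of one-bit transmissions along the edges. Each bit is an arbitrary measurable function of the seed, the sender's input and the bits that the sender has received.

Node $o$ then outputs a real number $\tilde\phi$. We require $\mathbb E[\tilde\phi^2]\le M^2$ for all $\mathbf x$, for some finite $M\ge1$. The *bias* is $\delta=\sup_{\mathbf x}|\mathbb E[\tilde\phi]-\phi(\mathbf x)|$, and the protocol is *unbiased* if $\delta=0$.

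**Fourier norms.** For a compact box $D\subset\mathbb R^r$, the Wiener algebra $A(D)$ has the norm

$$\|f\|_{A(D)}=\inf\Big\{\|F\|_{L^1}:\ f(\mathbf z)=\int F(\boldsymbol\lambda)e^{\mathrm i\boldsymbol\lambda\cdot\mathbf z}d\boldsymbol\lambda\ \text{ on }D\Big\}.\tag{4}$$

It is a Banach algebra whose norm dominates the supremum norm. Freezing some variables does not increase the norm, and the resulting function depends continuously, in norm, on the frozen values.

Given a cutoff $\chi$, put $s=\widehat{\chi\sigma}$ and $\kappa_t=\widehat{\chi e^{\mathrm it\sigma}}$. Cauchy–Schwarz and Plancherel, applied to first derivatives, give for $0\le q\le1/4$ and $\Lambda\ge1$

$$\int_{|\lambda|>\Lambda}|\lambda|^q|s|\le C\Lambda^{q-1/2},\qquad\int_{|\lambda|>\Lambda}|\lambda|^q|\kappa_t|\le C(1+|t|)\Lambda^{q-1/2}.\tag{5}$$

Hence $\sigma\in A(I)$ for every compact interval $I$. The function

$$\alpha_I(t)=\|e^{\mathrm it\sigma}\|_{A(I)}$$

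is continuous and even. It satisfies $1\le\alpha_I(t)\le C(1+|t|)$ and $\alpha_I(t+t')\le\alpha_I(t)\alpha_I(t')$.

We call $\sigma$ **tame** if $\alpha_I(t)=|t|^{o(1)}$ as $|t|\to\infty$, for every $I$. Piecewise linear functions are tame, since their norms grow at most logarithmically ([13], or (17) below). Some nowhere linear $C^1$ functions are tame as well [14, Cor. 3].

Finally, we recall van der Corput's lemma [17, Ch. VIII]. If $P$ is real and smooth with $|P''|\ge c_0$ on an interval $J$, and $\nu\in C^1(J)$, then for all $t>0$ and $\lambda\in\mathbb R$

$$\Big|\int_J\nu(z)e^{\mathrm i(\lambda z-tP(z))}dz\Big|\le C(c_0t)^{-1/2}\big(\|\nu\|_\infty+\|\nu'\|_{L^1}\big),\tag{6}$$

with $C$ absolute. Integrating a representation of $e^{\mathrm itP}$ against $e^{-\mathrm itP}$ over $J$ therefore gives

$$\|e^{\mathrm itP}\|_{A(J)}\ge c\,|J|\,(c_0t)^{1/2}.\tag{7}$$

## III. Graph convolutional neural networks with a parity correction

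In this section, we leave the quantized GNN unchanged and add a small correction to its output. Suppose that a finite complex measure $\mu$ satisfies

$$\psi(\mathbf x,\boldsymbol\epsilon)=\int e^{\mathrm i(\boldsymbol\xi\cdot\mathbf x+\boldsymbol\eta\cdot\boldsymbol\epsilon)}\,d\mu(\boldsymbol\xi,\boldsymbol\eta)\quad\text{for }\|\mathbf x\|_\infty,\|\boldsymbol\epsilon\|_\infty\le1.\tag{8}$$

Then

$$\phi(\mathbf x)-\mathbb E[\psi(\mathbf x,\boldsymbol\epsilon)]=\int e^{\mathrm i\boldsymbol\xi\cdot\mathbf x}d\mu',\qquad d\mu'=\big(1-\mathbb E[e^{\mathrm i\boldsymbol\eta\cdot\boldsymbol\epsilon}]\big)\,d\mu.$$

Write $d\mu'=e^{\mathrm i\vartheta}d|\mu'|$, and let $\|\mu'\|$ be the total variation. If it is zero, no correction is needed. Otherwise the nodes proceed as follows.

1. The seed selects $(\boldsymbol\xi,\boldsymbol\eta)$ with law $|\mu'|/\|\mu'\|$, and independent uniform phases $\theta_1,\dots,\theta_N\in[0,2\pi)$.
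2. Node $j$ computes $y_j=\operatorname{sign}\cos(\xi_jx_j+\theta_j)$.
3. Along a breadth-first tree rooted at $o$, each node forwards the product of its own sign and the signs received from its children.
4. Node $o$ outputs

$$\tilde\phi=\psi(\mathbf x,\boldsymbol\epsilon)+\rho\,\cos\Big(\vartheta-\sum_j\theta_j\Big)\prod_jy_j,\qquad\rho=(\pi/2)^N\|\mu'\|.\tag{9}$$

Step 3 costs one bit per tree link and fits within the existing $LK$ exchanges. If several nodes need unbiased outputs, each uses its own tree.

The first Fourier coefficient of the square wave gives $\mathbb E[y_je^{-\mathrm i\theta_j}\mid\boldsymbol\xi,\boldsymbol\eta]=(2/\pi)e^{\mathrm i\xi_jx_j}$. By independence of the phases, the correction has mean $\operatorname{Re}\int e^{\mathrm i\boldsymbol\xi\cdot\mathbf x}d\mu'$. Therefore $\mathbb E[\tilde\phi]=\phi(\mathbf x)$ for every $\mathbf x$. Moreover, every realization satisfies

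$$|\tilde\phi-\phi(\mathbf x)|\le R\Delta+\rho,\qquad\rho\le(\pi/2)^N\int\min\{2,\Delta\|\boldsymbol\eta\|_1\}\,d|\mu|.\tag{10}$$

Thus $\rho\to0$ as $\Delta\to0$, by dominated convergence.

## IV. Effects of the activation on the bias

In this section, we show that whenever the parity correction fails for an activation, every other protocol fails too.

The obstructions already occur on small trees. Let $\mathcal T_r$ have a root $o$ with children $v_1,\dots,v_r$, and attach two leaves $u_j,u_j'$ to each $v_j$. Let $\mathbf S$ be its adjacency matrix. A *tree network* is a two-layer, single-feature GNN on $\mathcal T_r$ with the node-invariant filters $a\mathbf S$ and $h\mathbf I+w\mathbf S$. When $x_o=0$, its output is

$$\phi(\mathbf x)=\sigma\Big(h\,\sigma\big(a\textstyle\sum_jx_{v_j}\big)+w\sum_j\sigma\big(ax_{u_j}+ax_{u_j'}\big)\Big).\tag{11}$$

**Theorem 1.** Consider a Lipschitz activation $\sigma$. The following statements are equivalent.

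(a) $\sigma$ is smooth or tame.

(b) Every GNN with activation $\sigma$ satisfies (8), so the parity correction makes it unbiased.

(c) Every GNN with activation $\sigma$ has an unbiased protocol.

(d) Every tree network with activation $\sigma$ has an unbiased protocol.

For smooth $\sigma$, one can take $\rho=O(\Delta^2)$. For piecewise linear $\sigma$, one can take

$$\rho\le\Delta\,\big[CG^2\big(n+\log(1/\Delta)\big)\big]^n,\tag{12}$$

where $C$ depends only on $\sigma$. Single-layer GNNs satisfy (8) for every Lipschitz $\sigma$.

*Proof:* See Appendices I and II.

By (10) and (12), a ReLU GNN can be exactly unbiased and have error at most $\varepsilon\le1/2$ in every realization, with

$$\log_2(1/\Delta)=\log_2(1/\varepsilon)+O\big(n\log[G(n+\log(1/\varepsilon))]\big).$$

For a fixed network, exactness thus adds only $O(\log\log(1/\varepsilon))$ bits per message as $\varepsilon\to0$. The next theorem quantifies the bias that remains in the negative case.

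**Theorem 2.** Consider a piecewise smooth $\sigma$ that is neither smooth nor piecewise linear. Let $m\ge1$ be the least order of a derivative of $\sigma$ that has a jump. For every $r\ge2m+3$, there are a tree network on $\mathcal T_r$ and a constant $c>0$ with the following property. Any protocol in which $u_1,\dots,u_r$ send and receive at most $B$ bits in total has bias

$$\delta\ge c\,\big(M^22^B\big)^{-m/(r-2m-2)}.\tag{13}$$

*Proof:* See Appendix III.

With $b$ bits on each of these $r$ leaf links, (13) has order $2^{-bmr/(r-2m-2)}$. In the scheme of [1], only one message on each leaf link affects the root, so the same budget allows $\Delta\asymp2^{-b}$. The bias of that scheme is $O(2^{-b})$ by (3). If $m=2$, it is $O(2^{-2b})$, because $\psi$ has a locally Lipschitz gradient and $\mathbb E[\boldsymbol\epsilon]=\mathbf 0$. Letting $r$ grow shows that, for $m=1,2$ and bounded $M$, **plain dithering already attains the best bias exponent valid for all networks**.

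**Corollary 1.** Consider a piecewise smooth Lipschitz activation. All its GNNs have unbiased protocols if and only if it is smooth or piecewise linear.

*Proof:* Piecewise linear functions are tame, so Theorem 1 gives sufficiency. Necessity follows because (13) is positive for all finite $B$ and $M$. □

The dependence on $n$ in (12) makes exactness expensive for large receptive fields. When the leaves receive no feedback, this is unavoidable.

**Theorem 3.** Consider the ReLU tree network on $\mathcal T_r$ with $a=1$, $h=-1$ and $w=1/r$. Suppose that, in an unbiased protocol, each leaf $u_j$ sends at most $b\ge1$ bits, which depend only on its input and the seed. Then

$$b\ge\tfrac1{12}\big(r-4-\log_2(Mr^2)\big).\tag{14}$$

*Proof:* See Appendix IV.

Once the messages that do not affect the root are dropped, the scheme (9) is of this type. Here $n,G=O(r)$, so it uses $b=O(r\log r)$ bits with $M=O(1)$, which is optimal up to the logarithm. By (3), any fixed positive error is achievable with only $O(\log r)$ bits.

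## V. Examples

Table I lists the consequences for common activations. The bias exponent is the supremum of the numbers $\beta$ such that every tree network admits bias $O(2^{-\beta b})$, with $b$ bits per leaf link and $M$ independent of $b$. All entries follow from Section IV, and no simulations are involved.

TABLE I: Unbiased quantization for common activations.

| Activation | Type | Always unbiasable? | Quantitative result |
|---|---|---|---|
| ReLU, leaky ReLU, hard tanh | piecewise linear | yes | $\rho=O(\Delta\log^n(1/\Delta))$ |
| SELU, hard swish | $m=1$ | no, fails on 16 nodes | bias exponent 1 |
| ELU (unit parameter), softsign | $m=2$ | no, fails on 22 nodes | bias exponent 2 |
| tanh, sigmoid, softplus, GELU, SiLU | smooth | yes | $\rho=O(\Delta^2)$ |

The failures need both a breakpoint and a curved piece. A breakpoint in the second layer produces frequencies $t$ whose amplitudes decay only polynomially. Each curved neuron in the first layer multiplies the Fourier norm at such a frequency by about $\sqrt t$, so enough of these neurons overcome the decay.

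## VI. Conclusion

We have characterized the Lipschitz activations for which the expected quantization error of a distributed GNN can always be made zero. For these activations, a parity correction suffices. For all others, some two-layer network on a tree admits no unbiased protocol of bounded variance.

The correction assumes a common seed, exact local arithmetic and an offline draw from a distribution determined by the weights. We have not bounded the computational cost of that draw. The logarithmic gap after Theorem 3, and the savings available from feedback, remain open.

## VII. Appendix I

*Proof of Theorem 1, (a)⇒(b) and the bounds on $\rho$:* If $\sigma$ is smooth, multiply $\psi$ by a cutoff equal to one on the cube in (8). The Fourier transform of the product is a rapidly decreasing density for $\mu$. Since $0\le1-\mathbb E[e^{\mathrm i\boldsymbol\eta\cdot\boldsymbol\epsilon}]\le\Delta^2\|\boldsymbol\eta\|_2^2/24$, we obtain $\rho=O(\Delta^2)$.

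For the other cases, take $\chi=1$ on $[-R,R]$. Then $\psi=\int s(\lambda_n)e^{\mathrm i\lambda_nz_n}d\lambda_n$. If $L=1$, then $z_n$ is linear in $(\mathbf x,\boldsymbol\epsilon)$, and this is already (8).

In general, we expand the neurons backwards. Once $\lambda_n,\dots,\lambda_{k+1}$ have been introduced, the output of neuron $k$ appears in the factor

$$e^{\mathrm it_k\sigma(z_k)}=\int\kappa_{t_k}(\lambda_k)e^{\mathrm i\lambda_kz_k}d\lambda_k,\qquad t_k=\sum_{l>k}\lambda_lW_{lk}.$$

After all the substitutions,

$$\psi=\int F(\boldsymbol\lambda)e^{\mathrm i\boldsymbol\lambda\cdot(\mathbf P\mathbf x+\mathbf Q\boldsymbol\epsilon)}d\boldsymbol\lambda,\qquad F(\boldsymbol\lambda)=s(\lambda_n)\prod_{k<n}\kappa_{t_k}(\lambda_k).\tag{15}$$

If $F\in L^1$, this iterated integral converges absolutely and gives (8), with $(\boldsymbol\xi,\boldsymbol\eta)=(\mathbf P^\top\boldsymbol\lambda,\mathbf Q^\top\boldsymbol\lambda)$. To estimate $F$, put $T_k=1+\sum_{l\ge k}|\lambda_l|$. Then

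$$T_k=T_{k+1}+|\lambda_k|,\qquad|t_k|\le GT_{k+1},\qquad\|\boldsymbol\eta\|_1\le GT_1.$$

**Tame activations.** Let $T\ge1$, $|t|\le GT$ and $0<q\le1/4$. For $I\supset\operatorname{supp}\chi$, tameness gives $\|\kappa_t\|_{L^1}\le\|\widehat\chi\|_{L^1}\alpha_I(t)\le CT^q$. Splitting at $|\lambda|=T^4$ and using (5), we obtain

$$\int|\kappa_t(\lambda)|(T+|\lambda|)^q\,d\lambda\le CT^{5q}+CT^{4q-1}\le CT^{5q}.$$

Start with $q=5^{-n}$ and integrate over $\lambda_1,\dots,\lambda_{n-1}$ in this order. By (5),

$$\int|F|\,T_1^{5^{-n}}\le C\int|s(\lambda)|(1+|\lambda|)^{1/5}d\lambda<\infty.$$

Hence $F\in L^1$.

**Piecewise linear activations.** Replace $\sigma(z)$ by $\sigma(Rz)/R$, and divide $\mathbf z,\mathbf P,\mathbf Q$ by $R$. This divides the output by $R$, preserves the slopes and the number of pieces, and does not increase $G$ or $|\sigma(0)|$. We may therefore use a fixed cutoff, and the constants below depend only on $\sigma$.

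Since $(\chi\sigma)'$ has bounded variation, $|s(\lambda)|\le C/(1+\lambda^2)$. We also have

$$\mathrm i\lambda\kappa_t(\lambda)=\frac1{2\pi}\int(\chi'+\mathrm it\sigma'\chi)\,e^{\mathrm i(t\sigma(z)-\lambda z)}dz.\tag{16}$$

Integrate by parts on each linear piece, both in (16) and in the definition of $\kappa_t$. This gives

$$|\kappa_t(\lambda)|\le C\min\Big\{1,\frac{1+|t|}{|\lambda|}\Big\}\sum_{p}\frac1{1+|\lambda-pt|},\tag{17}$$

where $p$ ranges over the slopes of $\sigma$.

Let $T\ge1$, $|t|\le GT$ and $\Lambda=2C_\sigma GT$. By (17), the integral of $|\kappa_t|$ over $[-\Lambda,\Lambda]$ is at most $C\log\Lambda$, and $|\kappa_t(\lambda)|\le C\Lambda/\lambda^2$ outside this interval. Thus, for $q\ge0$ and $\theta>0$ with $q+\theta\le1$,

$$\int|\kappa_t(\lambda)|(T+|\lambda|)^q\,d\lambda\le C\Lambda^q\Big(\log\Lambda+\frac1{1-q}\Big)\le\frac{CG}\theta\,T^{q+\theta}.\tag{18}$$

Choose $\theta=1/(n+\log(1/\Delta))$ and $q=1-n\theta$. Apply (18) $n-1$ times, and finish with $\int|s|(1+|\lambda|)^{1-\theta}\le C/\theta$. We obtain

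$$\int|F|\,T_1^q\le(C/\theta)^nG^{n-1}.$$

Finally, $\min\{2,\Delta\|\boldsymbol\eta\|_1\}\le2G\Delta^qT_1^q$ and $\Delta^q\le e^n\Delta$. Substitute these bounds in (10), restore the factor $R\le(CG)^n$, and use $N\le n$. This yields (12). □

## VIII. Appendix II

The implications (b)⇒(c)⇒(d) are immediate. For the remaining one, we first convert protocols into Fourier representations. Define

$$f_{r,\gamma,w}(\mathbf z)=\sigma\Big(\gamma+w\sum_{j=1}^r\sigma(z_j)\Big).$$

**Lemma 1.** Consider $\sigma\not\equiv0$, an interval $I=[-R_0,R_0]$ and parameters $r,\gamma,w$. There is a tree network on $\mathcal T_r$ with the following property. If it has a protocol of bias $\delta$ in which $u_1,\dots,u_r$ exchange at most $B$ bits, then some function $H$ satisfies

$$\|H\|_{A(I^r)}\le(2R_0+1)^{r/2}M2^{B/2},\qquad\sup_{I^r}|H-f_{r,\gamma,w}|\le\delta.$$

*Proof:* Choose $y$ with $\sigma(y)\ne0$, and set $a=\max\{R_0+1,|y|\}$ and $h=\gamma/\sigma(y)$. Fix $ax_{v_1}=y$, and set $x_o$ and the other $x_{v_j}$ to zero. Let $X_j=ax_{u_j}\in[0,1]$ and $Y_j=ax_{u_j'}\in[-R_0-1,R_0]$. By (11), $\phi=f_{r,\gamma,w}(\mathbf X+\mathbf Y)$.

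Fix the seed. The inputs that produce a given transcript $\tau$ on the links of the $u_j$ form a product set $\mathcal X_\tau\times\mathcal Y_\tau$. On this set, the output depends only on $\mathbf Y$. Hence

$$\tilde\phi(\mathbf X,\mathbf Y)=\sum_\tau\mathbf 1_{\mathcal X_\tau}(\mathbf X)\,g_\tau(\mathbf Y),$$

with at most $2^B$ terms, whose supports are disjoint. Extend all factors by zero and put $H_0=\sum_\tau\mathbf 1_{\mathcal X_\tau}*g_\tau$. Plancherel and Cauchy–Schwarz give

$$\|\widehat{H_0}\|_{L^1}\le\sum_\tau\|\mathbf 1_{\mathcal X_\tau}\|_{L^2}\|g_\tau\|_{L^2}\le2^{B/2}\Big(\iint\tilde\phi^2\,d\mathbf X\,d\mathbf Y\Big)^{1/2}.$$

For $\mathbf z\in I^r$, we have $H_0(\mathbf z)=\int_{[0,1]^r}\tilde\phi(\mathbf X,\mathbf z-\mathbf X)\,d\mathbf X$. By Fubini and Jensen, the average $H=\mathbb E[H_0]$ over the seed has both required properties. □

We also need the standard identity

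$$\|f^{\otimes r}\|_{A(I^r)}=\|f\|_{A(I)}^r.\tag{19}$$

Products of representations give one inequality. For the other, Hahn–Banach provides a function $g$ with $|g|\le1$ such that $\int gF_1=\zeta\|f\|_{A(I)}$ whenever $F_1$ represents $\zeta f$ on $I$, with $\zeta\in\mathbb C$. If $F$ represents $f^{\otimes r}$, then $\int g(\lambda_1)F\,d\lambda_1$ represents $\|f\|_{A(I)}f^{\otimes(r-1)}$ and has no larger $L^1$ norm. Induction proves (19).

*Proof of Theorem 1, (d)⇒(a):* Assume (d), and suppose that $\sigma$ is not tame. We prove that it is smooth. Write $\alpha=\alpha_I$ and $\alpha^*(T)=\max_{|t|\le T}\alpha(t)$. There are an interval $I=[-R_0,R_0]$ and $\beta\in(0,1/4]$ such that

$$\alpha^*(T)\ge T^\beta\tag{20}$$

for arbitrarily large $T$. In particular, $\sigma$ is not affine on $I$.

**Step 1: a bound for each weight.** Fix $r$, a weight $w\in[1,3]$ and any cutoff $\chi$. Put $U(\mathbf z)=w\sum_{j\le r}\sigma(z_j)$. Choose a compact interval $\Gamma$ such that $\chi(\gamma+U)$ vanishes on $I^r$ for $\gamma\notin\Gamma$.

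By Lemma 1 with $\delta=0$, every $f_{r',\gamma',w}$ belongs to $A(I^{r'})$. Freezing its last $r'-r$ variables at $\zeta\in I$ gives $\sigma(\gamma+U)$, where $\gamma=\gamma'+w(r'-r)\sigma(\zeta)$. For large $r'$ and suitable $\gamma'$, these values of $\gamma$ cover $\Gamma$. Since $I$ is compact, the map $\gamma\mapsto\sigma(\gamma+U)$ is therefore continuous from $\Gamma$ to $A(I^r)$.

The same holds for $\chi(\gamma+U)=\int\widehat\chi(t)e^{\mathrm it\gamma}e^{\mathrm itU}dt$, because $\|e^{\mathrm itU}\|_{A(I^r)}=\alpha(wt)^r$ grows at most polynomially. Now take norms in the identity

$$2\pi s(t)\,e^{\mathrm itU}=\int_\Gamma\chi(\gamma+U)\,\sigma(\gamma+U)\,e^{-\mathrm it\gamma}d\gamma.$$

By (19), we conclude that $\sup_t|s(t)|\,\alpha(wt)^r<\infty$.

**Step 2: uniformity in the weight.** By Step 1, the closed sets

$$E_k=\{w\in[1,3]:\ |s(t)|\,\alpha(wt)^{2r}\le k\text{ for all }t\}$$

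increase to $[1,3]$, so one of them has measure greater than $3/2$. For each $w\in[0,1]$, the subsets $E_k$ and $E_k+w$ of $[1,4]$ then intersect. Thus $w=w_1-w_2$ with $w_1,w_2\in E_k$. Since $\alpha(wt)\le\alpha(w_1t)\alpha(w_2t)$, we get $|s(t)|\alpha(wt)^r\le k$. Maximizing over $w\in[0,1]$ gives

$$|s(t)|\le C_{r,\chi}\,\alpha^*(|t|)^{-r}\qquad\text{for every }r\text{ and every cutoff }\chi.\tag{21}$$

**Step 3: propagation to all scales.** Take $\chi=1$ on $I$, and let $T$ be large and satisfy (20). Define the real smooth function $P(z)=\int_{-T}^Ts(\lambda)e^{\mathrm i\lambda z}d\lambda$. Use (21) with a fixed $r\ge48/\beta$ for $T<|\lambda|\le T^{32}$, and (5) for larger $|\lambda|$. Then

$$\|\sigma-P\|_{A(I)}\le CT^{32-\beta r}+CT^{-16}\le CT^{-16}.$$

Some fixed second difference of $\sigma$ in $I$ is nonzero. For large $T$, it follows that $|P''|\ge2c_0$ at some point of $I$, with $c_0>0$ independent of $T$. Since $|P'''|\le T^3\|s\|_{L^1}$, we have $|P''|\ge c_0$ on an interval $J\subset I$ of length at least $cT^{-3}$. Applying (7) with $t=T^{16}$ gives

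$$cT^5\le\|e^{\mathrm itP}\|_{A(I)}\le\alpha(t)\exp\big(t\|\sigma-P\|_{A(I)}\big)\le C\alpha(t).$$

Hence $\alpha^*(T^{16})\ge T^4\ge(T^{16})^\beta$ once $T$ exceeds a fixed threshold.

So (20) passes from $T$ to $T^{16}$, and we can iterate. By monotonicity, $\alpha^*(t)\ge t^{\beta/16}$ for all large $t$. Then (21) shows that $\widehat{\chi\sigma}$ decreases faster than every power, for every cutoff $\chi$. Therefore $\sigma$ is smooth. □

## IX. Appendix III

*Proof of Theorem 2:* Let $\sigma^{(m)}$ jump by $d\ne0$ at $z_0$. Since $\sigma$ is not piecewise linear, there is a point $z_*$ near which it is smooth, with $\sigma'$ and $\sigma''$ bounded away from zero.

Let $z_1,\dots,z_r$ be independent, with a smooth density $\nu$ that is positive at $z_*$ and supported close to it. Then

$$Z=\sum_{j=1}^r\big(\sigma(z_j)-\sigma(z_*)\big)$$

has a smooth, compactly supported density $p$ with $p(0)>0$. We shrink the support of $\nu$ until $z_0$ is the only breakpoint in $z_0+\operatorname{supp}p$.

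Apply Lemma 1 with $I\supset\operatorname{supp}\nu$, $w=1$ and $\gamma=z_0-r\sigma(z_*)$. The target function is $f=\sigma(z_0+Z)$. The function $u\mapsto\sigma(z_0+u)p(u)$ is of class $C^{m-1}$ and is smooth on each side of zero, where its $m$th derivative jumps by $d\,p(0)$. Integration by parts gives

$$\mathbb E[fe^{-\mathrm itZ}]=d\,p(0)\,(\mathrm it)^{-m-1}+O(t^{-m-2}).\tag{22}$$

On the other hand, insert a Fourier representation of $H$ and apply (6) in each of the $r$ variables. This gives

$$|\mathbb E[He^{-\mathrm itZ}]|\le C\|H\|_{A(I^r)}t^{-r/2}\le CM2^{B/2}t^{-r/2}.\tag{23}$$

Fix a nonzero cutoff $\omega\ge0$ supported in $[1,2]$, and define $V_T(u)=\int\omega(t/T)e^{-\mathrm itu}dt$. Since $V_T(u)=TV_1(Tu)$, we have $\mathbb E|V_T(Z)|\le\|p\|_\infty\|V_1\|_{L^1}$. Combining (22), (23) and $|f-H|\le\delta$, we obtain for all $T$ above a fixed threshold

$$cT^{-m}\le|\mathbb E[fV_T(Z)]|\le C\delta+CM2^{B/2}T^{1-r/2}.$$

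Choose $T=C_1(M^22^B)^{1/(r-2m-2)}$, with $C_1$ a large constant. The last term is then at most half of the left-hand side, and (13) follows. □

## X. Appendix IV

*Proof of Theorem 3:* Put $d=6b$, $\tau=2^{-d-1}$ and $D=r/\tau$. Independently for each $j$, draw a uniform $d$-bit integer $X_j$ and a uniform position $k_j\in\{1,\dots,d\}$, counted from the most significant digit. Let $Y_j$ consist of the first $k_j-1$ digits of $X_j$, followed by a one and then zeros. Thus $X_j\ge Y_j$ exactly when the digit $X_{j,k_j}$ equals one. Knowing $Y_j$ is equivalent to knowing $k_j$ and the preceding digits.

Use the inputs $x_{u_j}=\tau(2X_j+1)$, $x_{u_j'}=-2\tau Y_j$ and $x_{v_1}=l/D$, where $l\in\{0,\dots,D-1\}$. Set all other inputs to zero. The exact output is

$$\phi_l=\frac{(U-l)_+}D,\qquad U=\sum_j\big(2(X_j-Y_j)+1\big)_+\in\{0,\dots,D\}.$$

The $j$th summand is odd if $X_{j,k_j}=1$ and zero otherwise. Hence $\Pi=(-1)^U=\prod_j(-1)^{X_{j,k_j}}$ has mean zero. Linear interpolation between the integers gives

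$$\Pi=1+D\sum_{l=0}^{D-1}a_l\phi_l,\qquad a_0=-2,\quad a_l=4(-1)^{l+1}\ \ (l\ge1).$$

Multiply by $\Pi$ and take expectations. Since the protocol is unbiased,

$$1=D\sum_la_l\,\mathbb E[\Pi\tilde\phi_l].\tag{24}$$

Fix the seed, and let $m_j$ be the message of $u_j$. The chain rule for mutual information gives $\sum_kI(X_{j,k};m_j\mid X_{j,<k})\le b$ bits. By Pinsker's inequality,

$$\mathbb E\Big[\mathbb E\big[(-1)^{X_{j,k_j}}\mid m_j,Y_j\big]^2\Big]\le\frac{2b\ln2}d\le\frac14.$$

Each $\tilde\phi_l$ is a function of the view $\mathcal V$, which consists of the seed and all pairs $(m_j,Y_j)$. Given the seed, the triples $(X_j,Y_j,m_j)$ are independent. The conditional expectation of $\Pi$ therefore factors, and $\mathbb E\big[\mathbb E[\Pi\mid\mathcal V]^2\big]\le4^{-r}$. Cauchy–Schwarz gives $|\mathbb E[\Pi\tilde\phi_l]|\le M2^{-r}$. Substituting in (24),

$$1\le4D^2M2^{-r}=Mr^22^{12b+4-r},$$

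which is (14). □
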